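# CONVEX QUADRATIC PROGRAMMING WITH A DIMENSION-FREE NUMBER OF MATRIX INVERSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider solvable linear complementarity problems of order $n$ with a positive semidefinite matrix $M$, for which a bound on the size of a solution is given. They include nearest point problems in polyhedral cones, convex quadratic programs and linear programs. We develop an exterior point algorithm that reaches accuracy $\varepsilon$, relative to that bound, in $O(\log(1/\varepsilon))$ iterations for every $n$. Each iteration uses a single matrix $M+D$, with $D$ diagonal, and otherwise only relaxes individual coordinates.

Counting exact arithmetic operations and square roots, we obtain three bounds.

- An iteration costs one inversion and $O(n^2\log^2n)$ further operations, deterministically. If matrices can be multiplied in $O(n^\omega)$ operations, with $\omega>2$, the whole problem can be solved in $O(n^\omega(1+\log(1/\varepsilon)/\log n))$ operations.
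- An iteration can instead be done with $O(\sqrt n\log^2n)$ solutions of equations in its one matrix and $O(n^{3/2}\log^3n)$ further operations.
- Suppose $M$ is given with recursive separators of size $\tau$, or as $Q^TQ$ where $Q$ has $\tau$ rows. Then a randomized iteration costs $n\tau^{\omega-1}$ expected operations, up to powers of $\log n$. This is the cost of factoring the matrix.

**Key words:** Exterior point methods, nearest point problems, convex quadratic programs, relaxation, matrix multiplication time, treewidth.

## 1 Introduction

We consider the *linear complementarity problem* (LCP) of finding $x,s\in\mathbf R^n$ with

$$s=Mx+c,\qquad x\ge0,\quad s\ge0,\quad x^Ts=0, \tag{1}$$

where $M$ is positive semidefinite (PSD) and need not be symmetric. Finding the nearest point to $q$ in the cone $\mathrm{Pos}(Q)=\{Qx:x\ge0\}$ is the case $M=Q^TQ$, $c=-Q^Tq$.

Al-Sultan and Murty [1] proposed an exterior penalty algorithm for the nearest point problem. It multiplies a parameter by a fixed factor $\rho$ and then solves one system with matrix $Q^TQ+D$, where $D$ is diagonal. On random problems of order up to 1500 they observed about six iterations. Their convergence bound, however, depends on the data. The experiments raise a worst-case question. Can every such problem be solved with a number of factorizations that is independent of $n$, and with little work besides?

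Path following methods use order $\sqrt n$ different matrices to reduce the gap by a constant factor. Partial updating [12] replaces these by order $n$ rank-one corrections. For input length $L$ this gives $O(n^3L)$ operations for (1) [14], and $O(n^3L/\log n)$ for linear programs [2]. Rescaling methods [5, 7] take cheap steps with a fixed matrix, but their number of rescalings grows with the dimension.

For dense linear programs, the bounds in [6, 3, 11] reach $n^\omega$ up to logarithmic factors and additional terms. The additional terms include $n^{2+1/6}$ for the deterministic method [3] and $n^{2+1/18}$ for the randomized method [11]. A recent preprint [20] gives a randomized algorithm for linear programs in matrix multiplication time.

For linear programs of treewidth $\tau$, the bound $\tilde O(n\tau^2)$ per digit of accuracy [8] was improved to $\tilde O(n\tau^{(\omega+1)/2})$ [9]. The latter bound also holds for low-rank quadratic programs [10]. Factoring the matrix costs only $\tilde O(n\tau^{\omega-1})$, and we know of no earlier method that closes this gap.

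We answer the question affirmatively (Theorems 1 to 3) and close this gap (Theorem 4). In view of [20], what we claim as new for dense *linear* programs is a deterministic bound.

Our algorithm keeps the outline of [1], with one matrix $M+D$ for each reduction of the parameter. It replaces the single Newton step by a relaxation routine. We prove nothing about the original algorithm of [1].

Several ingredients are borrowed.

- The envelope is a neighborhood of the infeasible central path, as in [19].
- The fixed point map is that of Peaceman–Rachford splitting [15], with the smoothing function of [4].
- Updating single coordinates of a nonexpansive map is studied in [17].
- Step sizes that grow geometrically with the iterate appear in online learning [18].
- The structured version uses nested dissection [16] and a tree of random projections, as in [8].

The new step is Lemma 3. Each coordinate is relaxed at its own rate, and the rates are raised as the run proceeds. The sum of the increases is bounded by the $\ell_1$ norm of the fixed point times a logarithm, and that norm is $O(n)$.

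We write $\|\cdot\|$ for the Euclidean norm and its matrix norm, $\|\cdot\|_1$ for the sum of absolute values, and $e$ for the vector of ones. We assume $n\ge2$ and put $\ell=\log_2(256n)$. The symbol $\tilde O$ hides powers of $\log n$. The number $\omega\in(2,3]$ is any fixed exponent such that two matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. Arithmetic operations, comparisons and square roots are exact and have unit cost. The same holds for random variates in Theorem 4. Bit complexity is not studied.

Throughout, we assume that (1) has a solution $(x^*,s^*)$ and that we know a number $R>0$ with $\|x^*\|_1+\|s^*\|_1\le nR$. For $0<\varepsilon\le\frac12$, an *$\varepsilon$-solution* is a pair $(x,s)$ with

$$s=Mx+c,\qquad x\ge-\varepsilon Re,\quad s\ge-\varepsilon Re,\quad x^Ts\le\varepsilon nR^2. \tag{2}$$

Section 4 converts (2) into error bounds for nearest points and quadratic programs. After dividing $c$ by $R$, we take $R=1$.

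## 2 An Exterior Point Algorithm When $M$ Is Positive Semidefinite

Let $(u,v)$ and $(u',v')$ lie in one affine set $\{v=Mu+\text{constant}\}$. Then $(u-u')^T(v-v')\ge0$, that is,

$$u^Tv'+v^Tu'\le u^Tv+u'^Tv'. \tag{3}$$

### The Envelope

For $0<\mu\le1$ define

$$\mathbf L_\mu=\{(u,v):v=Mu+\mu(e-Me)+(1-\mu)c\},$$

$$\Omega(\mu)=\{(u,v)\in\mathbf L_\mu:\ u>0,\ v>0,\ u_jv_j\ge\mu\text{ for all }j,\ u^Tv\le2n\mu\}.$$

Clearly $(e,e)\in\Omega(1)$. A pair in $\Omega(\mu)$ with $\mu\le\frac13$ determines the exterior point

$$x=\frac{u-\mu e}{1-\mu},\qquad s=\frac{v-\mu e}{1-\mu}. \tag{4}$$

This point satisfies $s=Mx+c$ and $x,s\ge-\frac32\mu e$. Since $u_j+v_j\ge2\sqrt\mu\ge\mu$, it also satisfies $x^Ts\le u^Tv/(1-\mu)^2\le\frac92n\mu$. Hence it is an $\varepsilon$-solution once $\mu\le\varepsilon/5$.

### The Penalty Map

Fix $0<\rho\le\frac13$, and let $(u,v)\in\Omega(\mu)$. We seek $(u^+,v^+)\in\Omega(\rho\mu)$. Put $D=\mathrm{diag}(v_j/u_j)$ and $w_j=\sqrt{u_jv_j/\mu}$, so that $w\ge e$. Introduce the variables

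$$\xi=\mu^{-1/2}D^{1/2}\left(u^+-\tfrac\rho5u\right),\qquad \eta=\mu^{-1/2}D^{-1/2}\left(v^+-\tfrac\rho5v\right). \tag{5}$$

Note that $\mu^{-1/2}D^{1/2}u=\mu^{-1/2}D^{-1/2}v=w$. In these variables $\mathbf L_{\rho\mu}$ becomes $\mathbf L=\{(\xi,\eta):\eta=N\xi+\hat c\}$. Here $N=D^{-1/2}MD^{-1/2}$ is PSD, and $\hat c$ is found with one product by $M$.

For each $p\in\mathbf R^n$, exactly one point of $\mathbf L$ has $\xi+\eta=p$, namely

$$\xi(p)=(I+N)^{-1}(p-\hat c),\qquad \eta(p)=p-\xi(p).$$

When $M$ is symmetric, $\xi(p)$ minimizes $\frac12\xi^TN\xi+\hat c^T\xi$ plus the quadratic penalty $\frac12\|\xi-p\|^2$. We have $\xi(p)-\eta(p)=Bp+b$, where

$$B=2D^{1/2}(M+D)^{-1}D^{1/2}-I,\qquad b=-(I+B)\hat c.$$

For $p=(I+N)h$ we get $\|p\|^2-\|Bp\|^2=4h^TNh\ge0$. So $\|B\|\le1$. Define

$$\varphi(z)=\left(\sqrt{z_j^2+4\rho}\right),\qquad F(z)=B\varphi(z)+b.$$

Then $F$ is nonexpansive: $\|F(z)-F(z')\|\le\|z-z'\|$.

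### The Relaxation Routine

The routine uses an artificial time $t$, which runs from $0$ to $t_*=7\ell/\rho$. Coordinate $j$ has a *value* $z_j$, a *trial value* $y_j$ and a *rate* $\nu_j$. Initially $z=y=0$ and every rate equals a number $T\ge1$.

Let $r=F(z)-z$. Between relaxations $z$ and $r$ are constant, and the trial values move linearly:

$$\frac{dy_j}{dt}=\nu_jr_j. \tag{6}$$

To *relax* $j$, set $z_j=y_j$. If now $|z_j|\ge\nu_j$, also multiply $\nu_j$ by 4, and call the relaxation a *promotion*.

Coordinate $j$ is *due* when time $1/(2\nu_j)$ has passed since its last relaxation, or since time 0 if it has had none. A run with finitely many relaxations is *admissible at time $t$* if the following hold.

**(A)** Up to time $t$, no coordinate has waited beyond the moment when it was due. Every relaxation of a coordinate that was not due was a promotion.

**(B)** The inequality $|y_j|\le2\nu_j$ held just before each relaxation of $j$, and it holds for every $j$ at time $t$.

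The simplest rule is to relax $j$ as soon as it is due or $|y_j|$ reaches $\nu_j$. Section 3 uses this rule and two others.

### Basic Algorithm

**Initialization** Select $0<\rho\le\frac13$. Set $\mu=1$ and $u=v=e$.

**General step** Form $F$ from $(u,v,\mu)$. Carry out a run that is admissible at time $t_*$, and compute

$$\bar p=\frac1{t_*}\int_0^{t_*}\varphi(z)\,dt.$$

Let $(u^+,v^+)$ correspond to $(\xi(\bar p),\eta(\bar p))$ under (5). Replace $(u,v,\mu)$ by $(u^+,v^+,\rho\mu)$. If $\mu\le\varepsilon/5$, terminate with the point (4). Otherwise repeat the step.

### Convergence Results

In the three lemmas we assume that $(u,v,\mu)=(e,e,1)$, or that $(u,v)\in\Omega(\mu)$ with $\mu\le\frac13$.

**Lemma 1:** The pair $(\check u,\check v)=\rho(u,v)+(1-\rho)(x^*,s^*)$ belongs to $\mathbf L_{\rho\mu}$, and $\check u^T\check v\le3n\rho\mu$.

**Proof:** Membership follows by substitution. Let $\sigma=u^Ts^*+v^Tx^*$. We claim that $\sigma\le3n\mu$. For the initial triple, $\sigma\le n$.

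Otherwise, apply (3) to $(u,v)$ and the pair $\mu(e,e)+(1-\mu)(x^*,s^*)\in\mathbf L_\mu$. The two vectors of this pair have inner product at most $n\mu^2+n\mu(1-\mu)=n\mu$. So

$$\mu e^T(u+v)+(1-\mu)\sigma\le3n\mu.$$

Since $u_j+v_j\ge2\sqrt\mu\ge3\mu$, we get $(1-\mu)\sigma\le3n\mu(1-\mu)$, which proves the claim. Finally,

$$\check u^T\check v=\rho^2u^Tv+\rho(1-\rho)\sigma\le3n\rho\mu.\qquad∎$$

**Lemma 2:** $F$ has a fixed point $z^*$ with $\|z^*\|_1\le5n$.

**Proof:** Let $(\check\xi,\check\eta)\in\mathbf L$ be the image of $(\check u,\check v)$ under (5). Both vectors are at least $\frac45\rho w\ge\frac45\rho e$. By Lemma 1, $\check\xi^T\check\eta\le\check u^T\check v/\mu\le3n\rho$.

We use the existence theorem for the central path [13]: if $N$ is PSD and $\{\eta=N\xi+\hat c\}$ contains a positive pair, then for each $\rho>0$ it contains a positive pair $(\xi^*,\eta^*)$ with $\xi_j^*\eta_j^*=\rho$ for all $j$.

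Put $z^*=\xi^*-\eta^*$. Then $\varphi(z^*)=\xi^*+\eta^*$, and hence $F(z^*)=z^*$. Applying (3) in $\mathbf L$ gives

$$\tfrac45\rho\,e^T(\xi^*+\eta^*)\le n\rho+3n\rho.$$

Therefore $\|z^*\|_1\le e^T(\xi^*+\eta^*)\le5n$. ∎

**Lemma 3:** Suppose a run is admissible at time $t\le t_*$. Let $E=\int_0^t(\|r\|^2+2z^Tr)$, and let $\nu_j$ be the rates at time $t$. Then

$$\left|\int_0^tr_j\right|\le\tfrac52\ell\quad\text{for all }j, \tag{7}$$

$$\tfrac12\int_0^t\|r\|^2+\tfrac14\sum_j(\nu_j-T)\le E\le25n\ell. \tag{8}$$

There have been at most $34n\ell/T$ promotions, and coordinate $j$ has come due at most $2\nu_jt_*$ times.

**Proof:** Fix $j$, and cut $[0,t]$ at the relaxations of $j$. On one of these intervals the value $z_j$ and the rate, say $\nu$, are constant. Let $h$ be the integral of $r_j$ over the interval. By (6), the trial value goes from $z_j$ to $z_j+\nu h$.

By (A), the interval has length at most $1/(2\nu)$. The Cauchy–Schwarz inequality then gives $\int r_j^2\ge2\nu h^2$. So, over this interval,

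$$\int(r_j^2+2z_jr_j)\ \ge\ \tfrac12\int r_j^2+\nu h^2+2z_jh\ =\ \tfrac12\int r_j^2+\frac{(z_j+\nu h)^2-z_j^2}{\nu}.$$

Add these inequalities over the intervals. The last terms telescope, starting from $z_j=0$. What remains is a nonnegative final term and one term for each promotion. A promotion from $\nu$ to $4\nu$ has $|z_j|\ge\nu$, so its term is

$$z_j^2\left(\frac1\nu-\frac1{4\nu}\right)\ge\tfrac34\nu=\tfrac14(4\nu-\nu).$$

Summing over all promotions and all $j$ proves the first inequality in (8).

Let $m$ be the largest number of promotions of any one coordinate. Consider a maximal period in which coordinate $j$ has a fixed rate $\nu$. By (B), $|y_j|\le\nu/2$ at its beginning and $|y_j|\le2\nu$ at its end. By (6), the integral of $r_j$ over the period is at most $\frac52$ in absolute value. Hence

$$\left|\int_0^tr_j\right|\le\tfrac52(1+m). \tag{9}$$

Since $F$ is nonexpansive, $\|z+r-z^*\|^2\le\|z-z^*\|^2$ at all times. Equivalently, $\|r\|^2+2z^Tr\le2z^{*T}r$. Integrating, and using Lemma 2 and (9), we obtain

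$$E\le2z^{*T}\int_0^tr\le25n(1+m). \tag{10}$$

Some rate equals $4^mT$, and $T\ge1$. So (10) and the first inequality in (8) give

$$4^m\le1+100n(1+m)\le101n\,2^m.$$

Thus $1+m\le\log_2(202n)\le\ell$. Substituting this in (9) and (10) proves (7) and completes (8).

By (8), $\sum_j(\nu_j-T)\le100n\ell$, and each promotion adds at least $3T$ to this sum. This bounds the number of promotions. Rates never decrease, so coordinate $j$ waits at least $1/(2\nu_j)$ each time it comes due. ∎

**Theorem 1:** For any $0<\rho\le\frac13$, every iterate of the basic algorithm lies in $\Omega(\mu)$. The algorithm terminates with an $\varepsilon$-solution after

$$\left\lceil\frac{\log(5/\varepsilon)}{\log(1/\rho)}\right\rceil \tag{11}$$

iterations.

**Proof:** It suffices to show that $(u^+,v^+)\in\Omega(\rho\mu)$. This pair lies in $\mathbf L_{\rho\mu}$ by construction.

At each time put $\alpha=\frac12(\varphi(z)+z)$ and $\beta=\frac12(\varphi(z)-z)$. These vectors are positive, $\alpha_j\beta_j=\rho$ for all $j$, and

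$$\xi(\varphi(z))=\alpha+\tfrac12r,\qquad\eta(\varphi(z))=\beta-\tfrac12r. \tag{12}$$

Let a bar denote the average over $[0,t_*]$. The Cauchy–Schwarz inequality gives $\bar\alpha_j\bar\beta_j\ge\rho$. By (7),

$$\tfrac12|\bar r_j|\le\frac{5\ell}{4t_*}=\frac{5\rho}{28}<\frac\rho5.$$

The maps $\xi(\cdot)$ and $\eta(\cdot)$ are affine, so $\xi(\bar p)+\frac\rho5w\ge\bar\alpha$ and $\eta(\bar p)+\frac\rho5w\ge\bar\beta$. By (5), it follows that $u^+>0$, $v^+>0$ and $u_j^+v_j^+\ge\rho\mu$.

It remains to bound $u^{+T}v^+$. The two vectors in (12) have inner product $n\rho-\frac14(\|r\|^2+2z^Tr)$. The function $\xi^T\eta$ is convex on $\mathbf L$, and $E\ge0$ by (8). Therefore

$$\xi(\bar p)^T\eta(\bar p)\le n\rho-\frac{E}{4t_*}\le n\rho.$$

Expanding this by (5) yields

$$u^{+T}v^+\le n\rho\mu+\tfrac\rho5\left(u^Tv^++v^Tu^+\right).$$

Now apply (3) to $(u^+,v^+)$ and $(\check u,\check v)\ge\rho(u,v)$. By Lemma 1,

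$$\rho\left(u^Tv^++v^Tu^+\right)\le u^{+T}v^++3n\rho\mu.$$

The last two inequalities give $\frac45u^{+T}v^+\le\frac85n\rho\mu$, that is, $u^{+T}v^+\le2n\rho\mu$. ∎

## 3 Operation Counts

We give three ways to produce an admissible run. All counts are worst-case bounds over the data. We report no numerical experiments.

### VERSION 1: Using the explicit inverse

**Theorem 2:** For $0<\rho\le\frac13$, an iteration can be carried out deterministically with one inversion of $M+D$ and $O(n^2\rho^{-1}\log^2n)$ further operations. An $\varepsilon$-solution can be found deterministically in

$$O\left(n^\omega\left(1+\frac{\log(1/\varepsilon)}{\log n}\right)\right)$$

operations, where the constant depends on $\omega$.

**Proof:** Take $T=1$, and compute $B$ and $b$. Relax $j$ as soon as it is due or $|y_j|=\nu_j$, treating ties one at a time. After any relaxation of $j$ we have $|y_j|<\nu_j$, so the run is always admissible. By Lemma 3, the number of relaxations up to time $t_*$ is at most

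$$34n\ell+2t_*(n+100n\ell)=O(n\ell^2/\rho).$$

In particular, the run reaches $t_*$.

The trial values are linear in time between relaxations. So $O(n)$ operations suffice to find the next relaxation and to advance $y$ and $\int\varphi(z)$ to it. Relaxing $j$ changes $r$ by a multiple of column $j$ of $B$ and a multiple of the $j$th unit vector. This also takes $O(n)$ operations, which proves the first statement.

The symmetric part of $M+D$ is positive definite. Principal submatrices and Schur complements inherit this property, so recursive block elimination inverts $M+D$ in $O(n^\omega)$ operations. Choose $\rho=\min\{\frac13,n^{1-\omega/2}\}$. Then $n^2\ell^2/\rho=O(n^\omega)$, and (11) is $O(1+\log(1/\varepsilon)/\log n)$. ∎

Thus, for any fixed $C$, accuracy $\varepsilon=n^{-C}$ costs $O(n^\omega)$ operations, with no logarithmic factor.

### VERSION 2: Using any equation solver

By a *solve* we mean the solution of one system with matrix $M+D$, for example by substitution in sparse triangular factors.

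**Theorem 3:** Let $\rho=\frac13$. An iteration can be carried out deterministically with $O(\sqrt n\log^2n)$ solves, all with the same matrix, together with one product by $M$ and $O(n^{3/2}\log^3n)$ further operations.

**Proof:** Take $T=\sqrt n$, and let $\mathbf J$ be the set of coordinates promoted so far. When $j$ enters $\mathbf J$, we compute column $j$ of $B$ by a solve and store it.

The coordinates outside $\mathbf J$ come due together, at the multiples of $1/(2T)$. While their values are fixed, the rule of Version 1 can be applied to the coordinates in $\mathbf J$ alone. This needs only the principal submatrix $B_{\mathbf{JJ}}$, and it costs $O(|\mathbf J|)$ operations per relaxation.

The trial values outside $\mathbf J$ at any one time can be found from $B\int\varphi(z)$, by one solve. Call this a *test*. It *passes* if $|y_j|<T$ for all $j\notin\mathbf J$.

The run advances between checkpoints, the first being time 0. At a checkpoint we compute $r$ by a solve. We then run the coordinates in $\mathbf J$ for $\lceil\sqrt n\rceil$ relaxations, stopping earlier if we reach $t_*$ or the next multiple of $1/(2T)$. At that time we make a test.

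- If the test passes, the present time is the next checkpoint.
- If it fails, list the old checkpoint, the relaxation times since then, and the present time. Bisection with $O(\ell)$ tests finds two consecutive entries such that the test passes at the first and fails at the second. The trial values are linear between them. So we can compute the first moment between them at which $|y_j|=T$ for some $j\notin\mathbf J$. We discard the run after that moment, promote every such $j$, and take that moment as the next checkpoint.

If the new checkpoint is a multiple of $1/(2T)$, we also relax all coordinates outside $\mathbf J$.

Coordinates outside $\mathbf J$ are relaxed only at checkpoints, where $|y_j|\le T$. So the retained run is admissible at every checkpoint. Condition (B) does not restrict their trial values at other times.

Lemma 3 now gives $|\mathbf J|=O(\sqrt n\,\ell)$. For $j\in\mathbf J$ we have $\nu_j\le\frac43(\nu_j-T)$. By (8), the retained run therefore has $O(n\ell^2)$ relaxations of coordinates in $\mathbf J$.

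We count the checkpoints by type.

- $O(\sqrt n\,\ell^2)$ follow a full retained batch of relaxations.
- $O(Tt_*)=O(\sqrt n\,\ell)$ are multiples of $1/(2T)$ or equal $t_*$.
- $O(\sqrt n\,\ell)$ follow a failed test, since each of these enlarges $\mathbf J$.

The last type needs $O(\ell)$ solves each, and the others need $O(1)$. With the stored columns, the total is $O(\sqrt n\,\ell^2)$ solves.

A batch takes $O(\sqrt n\,|\mathbf J|)=O(n\ell)$ operations. Each test or restoration of the state takes $O(n\ell)$ operations, by replaying the batch. The total is $O(n^{3/2}\ell^3)$. ∎

### VERSION 3: Using separators or low rank

A *$\tau$-dissection* of $M$, where $1\le\tau\le n$, is a recursive partition of $\{1,\dots,n\}$. Each set $\mathbf I$ with $|\mathbf I|>\tau$ is split into $\mathbf I_1$, $\mathbf I_2$ and $\mathbf S$, where $|\mathbf S|\le\tau$ and $|\mathbf I_1|,|\mathbf I_2|\le\frac23|\mathbf I|$. No nonzero entry of $M$ may join $\mathbf I_1$ and $\mathbf I_2$.

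A matrix of bandwidth $\tau$ has such a dissection. So does a matrix whose graph has a tree decomposition with bags of size at most $\tau$.

By a *tree* we mean a hierarchy of index sets of depth $O(\log n)$. Its root is $\{1,\dots,n\}$, its leaves are the singletons, and every set that is not a leaf is partitioned into two or three children. We say that $B$ is in *tree form* if

$$B=\mathrm{diag}(\delta_j)+\sum_{\mathbf I}U_{\mathbf I}V_{\mathbf I}^T. \tag{13}$$

The sum runs over the tree. The matrices $U_{\mathbf I}$ and $V_{\mathbf I}$ have at most $\tau$ columns, and their rows outside $\mathbf I$ are zero.

**Lemma 4:** Suppose a $\tau$-dissection of $M$ is given, or $M=Q^TQ$ for a given $\tau\times n$ matrix $Q$ with $\tau\le n$. Then $B$ can be put in tree form in $O(n\tau^{\omega-1}\log^2n)$ operations.

**Proof:** It suffices to do this for $(M+D)^{-1}$. In the second case,

$$(M+D)^{-1}=D^{-1}-D^{-1}Q^T(I+QD^{-1}Q^T)^{-1}QD^{-1}.$$

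This is a tree form on any balanced tree, with one term at the root. It is computed with $O(n/\tau)$ products of order $\tau$ and one inversion of order $\tau$.

In the first case, use the sets of the dissection, and complete the tree by halving the small sets. Write the principal submatrix of $M+D$ on $\mathbf I$ in blocks indexed by $\mathbf I_1\cup\mathbf I_2$ and $\mathbf S$. Then

$$\begin{pmatrix}A&P\\W&C\end{pmatrix}^{-1}=\begin{pmatrix}A^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}-A^{-1}P\\I\end{pmatrix}(C-WA^{-1}P)^{-1}\begin{pmatrix}-WA^{-1}&I\end{pmatrix}.$$

All these inverses exist, as in the proof of Theorem 2. The last term defines $U_{\mathbf I}V_{\mathbf I}^T$. The matrix $A$ is block diagonal, and its two blocks are treated recursively. Blocks of order at most $\tau$ are inverted directly.

Each level of the recursion below $\mathbf I$ has $O(|\mathbf I|/\tau)$ terms, on disjoint sets. Multiplying $P$ and $W$ by the terms of one level thus costs $O(|\mathbf I|\tau^{\omega-1})$. Summing over levels, and then over $\mathbf I$, gives the bound. ∎

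It would be too expensive to watch all $n$ trial values after each relaxation. We inspect them at random instead.

**Theorem 4:** Under either hypothesis of Lemma 4, an iteration with $\rho=\frac13$ can be carried out in $\tilde O(n\tau^{\omega-1})$ expected operations. An $\varepsilon$-solution is therefore found in $\tilde O(n\tau^{\omega-1}\log(1/\varepsilon))$ expected operations.

**Proof:** Take $T=1$, and note that $t_*=21\ell$. After Lemma 4, a product by $M$ or $B$ costs $\tilde O(n\tau)$. We show that the run also costs $\tilde O(n\tau)$.

*The rule.* Let $K=\ln(710n^2\ell)$. Relax each coordinate when it is due. In addition, *inspect* coordinate $j$ at random times with intensity $K(1+r_j^2)$, and relax it if the inspection finds $|y_j|\ge\nu_j$.

Precisely, each $j$ has an independent unit Poisson process. It is inspected when $\Theta_j(t)=K\int_0^t(1+r_j^2)$ reaches a point of that process. We call this the *ideal run*. It *fails*, and stops, if some $|y_j|$ reaches $2\nu_j$.

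Until it stops, the ideal run is admissible. By Lemma 3 it has $O(n\ell^2)$ relaxations, and

$$\sum_j\Theta_j\le K(nt_*+50n\ell)=71Kn\ell.$$

After each inspection or relaxation of $j$ we have $|y_j|<\nu_j$. So a failure requires $|y_j|$ to move from $\nu_j$ to $2\nu_j$ with no inspection of $j$. During this passage $\int|r_j|\ge1$ by (6). Since $1+r_j^2\ge2|r_j|$, the clock $\Theta_j$ advances by at least $2K$.

The Poisson process of $j$ then has no point in some interval $(iK,(i+1)K)\subset[0,71Kn\ell]$ with $i$ an integer. Over all $j$ and $i$, this has probability at most $71n^2\ell e^{-K}=\frac1{10}$.

*Relaxations and inspections.* We maintain $a_{\mathbf I}=V_{\mathbf I}^T\varphi(z)$ and $g_j=b_j-z_j+\delta_j\varphi(z)_j$. By (13),

$$r=g+\sum_{\mathbf I}U_{\mathbf I}a_{\mathbf I}.$$

With each $a_{\mathbf I}$ we store the time of its last change and its integral up to then. Its integral up to the present time is then available in $O(\tau)$ operations.

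Only the $O(\log n)$ sets containing $j$ contribute to $r_j$, and only their vectors $a_{\mathbf I}$ change when $j$ is relaxed. At each relaxation of $j$ we record component $j$ of $\sum_{\mathbf I}U_{\mathbf I}\int a_{\mathbf I}$. We can then evaluate $r_j$ and $y_j$, or relax $j$, in $\tilde O(\tau)$ operations. The due times are kept in a heap, and $\int\varphi(z)_j$ is updated only when $j$ is relaxed and at time $t_*$.

*Norm estimates.* Let $r_{\mathbf I}$ be $r$ with its entries outside $\mathbf I$ replaced by zero, and use the same notation for the rows of a matrix. Let $h$ be the depth of the tree plus 2. Draw a $k\times n$ matrix $G$ with independent normal entries of mean 0 and variance $1/k$.

The ideal run does not involve $G$, and it produces only $O(n^2\ell^2)$ vectors $r_{\mathbf I}$. Take $k=O(h^2\log n)$ with a large enough constant. By the chi-square tail bound, with probability at least $\frac9{10}$ all these vectors satisfy

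$$(1-1/h)\|r_{\mathbf I}\|^2\le\|Gr_{\mathbf I}\|^2\le(1+1/h)\|r_{\mathbf I}\|^2. \tag{14}$$

To evaluate $Gr_{\mathbf I}$, write

$$Gr_{\mathbf I}=f_{\mathbf I}+\sum_{\mathbf I'\supsetneq\mathbf I}G(U_{\mathbf I'})_{\mathbf I}\,a_{\mathbf I'},\qquad f_{\mathbf I}=Gg_{\mathbf I}+\sum_{\mathbf I'\subseteq\mathbf I}GU_{\mathbf I'}a_{\mathbf I'}.$$

The matrices $G(U_{\mathbf I'})_{\mathbf I}$ for $\mathbf I\subseteq\mathbf I'$ are computed in advance by summing up the tree, in $\tilde O(n\tau)$ operations. Relaxing $j$ changes $f_{\mathbf I}$ only when $j\in\mathbf I$. So updating all the $f_{\mathbf I}$, or evaluating one $Gr_{\mathbf I}$, costs $\tilde O(\tau)$.

*Generating the inspections.* For the constant part of the intensity, inspect uniformly chosen coordinates at total rate $Kn$.

For the other part, make proposals at rate $18K\|Gr\|^2$. A proposal descends from the root to a leaf $j$, choosing each child $\mathbf I$ with probability proportional to $\|Gr_{\mathbf I}\|^2$. Let $\pi_j$ be the product of these probabilities. Under (14),

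$$\pi_j\ge\left(\frac{h-1}{h+1}\right)^h\frac{r_j^2}{\|r\|^2}\ge\frac{r_j^2}{9\|r\|^2}\ge\frac{r_j^2}{18\|Gr\|^2}.$$

We accept the proposal with probability $r_j^2/(18\pi_j\|Gr\|^2)$, which is at most 1. Accepted proposals for $j$ then have intensity exactly $Kr_j^2$.

Consequently, for each fixed $G$, the implemented run has the same distribution as the ideal run until (14) is first violated. Up to that time, or up to a failure, (8) bounds the expected number of proposals and inspections by $O(Kn\ell)$. By Markov's inequality, their number exceeds ten times this bound with probability at most $\frac1{10}$.

So, with probability at least $\frac7{10}$, we obtain a run admissible at $t_*$ within a fixed budget of $\tilde O(n\tau)$ operations. If the budget is exceeded, or the resulting pair violates an inequality defining $\Omega(\rho\mu)$, we repeat the iteration with new random numbers. The expected number of attempts is less than 2. ∎

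**Table 1:** Work per iteration for $\rho=\frac13$. There are $\lceil\log_3(5/\varepsilon)\rceil$ iterations.

| Version | Linear algebra with $M+D$ | Other operations | Type |
|---|---|---|---|
| 1 | one inversion | $O(n^2\log^2n)$ | deterministic |
| 2 | one factorization, $O(\sqrt n\log^2n)$ solves | $O(n^{3/2}\log^3n)$ and one product by $M$ | deterministic |
| 3 | $O(n\tau^{\omega-1}\log^2n)$ operations | $\tilde O(n\tau)$ expected | randomized |

## 4 Nearest Points in Simplicial and Nonsimplicial Cones, and Convex Quadratic Programs

We return to a general bound $R$. Let $M=Q^TQ$ and $c=-Q^Tq$, so that $Qx^*$ is the nearest point to $q$ in $\mathrm{Pos}(Q)$. An $\varepsilon$-solution satisfies

$$\|Qx-Qx^*\|^2=(x-x^*)^T(s-s^*)\le2\varepsilon nR^2. \tag{15}$$

Suppose first that the cone is simplicial, with $\|Q\|\le1$ and $\|Q^{-1}\|\le\kappa$, and that $q\ne0$. Then $\|x^*\|\le\kappa\|q\|$ and $\|s^*\|\le\|q\|$, so we may take $R=2\kappa\|q\|/\sqrt n$.

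Given $0<\theta<1$, choose $\varepsilon=\theta^2/(8\kappa^2)$. By (15), $\|Qx-Qx^*\|\le\theta\|q\|$. Replacing the negative entries of $x$ by zero moves $Qx$ into the cone, and moves it by at most $\varepsilon R\sqrt n\le\theta\|q\|/4$. So $O(\log(2\kappa/\theta))$ factorizations give a point of the cone within $\frac54\theta\|q\|$ of the nearest one, in every dimension.

Now let the cone have $n$ generators in $\mathbf R^d$, with $d\le n$. Theorem 4 applies with $\tau=d$. Given $R$, it attains (15) in $\tilde O(nd^{\omega-1}\log(1/\varepsilon))$ expected operations.

A cone given as $\{a:Aa\ge0\}$ is the polar of $\mathrm{Pos}(-A^T)$. The nearest points to $q$ in these two cones add up to $q$, so this form of the problem is covered too.

Finally, consider the convex quadratic program

$$\text{minimize }f(a)=g^Ta+\tfrac12a^THa\quad\text{subject to }Aa\ge a_0,\ a\ge0,$$

where $H$ is symmetric and PSD, and assume that it has an optimum $a^*$. With multipliers $\pi$, its optimality conditions are (1) for

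$$x=\begin{pmatrix}a\\\pi\end{pmatrix},\qquad M=\begin{pmatrix}H&-A^T\\A&0\end{pmatrix},\qquad c=\begin{pmatrix}g\\-a_0\end{pmatrix}.$$

Here $n$ counts both variables and rows. An $\varepsilon$-solution violates each constraint by at most $\varepsilon R$. Split its slack as $s=(s_1,s_2)$. By convexity,

$$f(a)-f(a^*)\le(s_1+A^T\pi)^T(a-a^*)=x^Ts-s_1^Ta^*-\pi^Ts_2^*\le2\varepsilon nR^2.$$

So Theorems 1 to 3 apply to every such program for which $R$ is known. Theorem 4 applies when a dissection of this matrix $M$ is also given.

This includes the linear programs with equality constraints studied in [8, 9]. There, two rows are adjacent if they share a variable, and a tree decomposition of this graph with bags of size at most $\tau$ is given. Write each equation as two inequalities, which doubles the bags. The rows containing any one variable form a clique, so they lie in a common bag. Attach to that bag a copy of it enlarged by the variable.

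The result is a tree decomposition of the graph of $M$ with bags of size at most $2\tau+1$. Given $R$, Theorem 4 then finds an $\varepsilon$-solution in $\tilde O(n\tau^{\omega-1}\log(1/\varepsilon))$ expected operations.
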